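# A Short Convergence Proof for Monte Carlo Information-Oriented Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planner ρ-POMCP(β) of Thomas, Hutin and Buffet is a Monte Carlo tree search for POMDPs with a belief-dependent reward ρ. Their main theorem says that its root action values converge to ε-optimal values when ρ is continuous and bounded. We give a short, complete proof of almost sure convergence, for every bag size and every positive exploration constant. One symmetry identity handles the particle filter, and one inequality handles action selection. The only result imported is the strong law of large numbers.

**Preliminary note.** The theorem needs a correction. With importance sampling, each small bag must be normalized before it is stored. If raw weights are stored, as [11] prescribes, the statement is false. Section 4 proves the theorem with normalized bags, and Section 5 treats the printed algorithm.

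## 1 INTRODUCTION

In a ρ-POMDP [2], rewards depend on the agent's belief. The algorithm ρ-POMCP(β) [11] estimates them by carrying a small bag of particles down a search tree and pooling the bags that reach each node.

The convergence proof in [11] is an outline resting on three assertions:

- (i) all nodes are visited infinitely often;
- (ii) pooled bags converge to the true beliefs;
- (iii) optimal actions eventually dominate the visit counts.

The usual theorems do not directly supply the last two. Particle filters are consistent as the bag size grows, but here that size is fixed. The standard analysis of the UCB1 selection rule assumes i.i.d. returns, but here the returns drift and are dependent.

We prove all three from two observations. First, the simulated state is distributed as a draw from its own bag, so a normalized bag of any size is exactly unbiased. This gives (ii). Second, an action that takes a non-vanishing share of the visits must sometimes be selected with almost no exploration bonus. The selection rule, written down at those times, gives both (i) and (iii).

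Section 2 reviews earlier work, and Section 3 describes the model and the algorithm. Section 4 contains the whole proof. Section 5, which that proof does not use, deals with raw weights.

## 2 RELATED WORK

Bargiacchi [3] adapted POMCP [10] to belief-dependent rewards. Thomas et al. [11] added the particle filter and stated the theorem. We know of no later proof, and we keep their plan of inducting on depth.

Kocsis and Szepesvári [6] analyzed tree search with UCB1 through concentration of the returns. Shah et al. [9] pointed out a gap in that analysis and obtained rates for a polynomial bonus. Closest to our Step 3 is the work of Dong et al. [5]. They prove almost sure convergence with the logarithmic bonus, by backward induction and the strong law, for a class of MDPs that includes the finite-horizon ones. Their rewards are i.i.d. They take infinite exploration as a known property of UCB, and bound the number of suboptimal selections by a separate counting argument. We follow the same general strategy, but obtain both facts from one inequality.

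A particle filter that retains a reference trajectory is a form of conditional sequential Monte Carlo. The invariant in our Step 1 is a version of the one behind the particle Gibbs sampler of Andrieu et al. [1]. The resulting unbiasedness of self-normalized estimates appears in Lee et al. [8, Sec. 6.3]. We derive the case we need one transition at a time, without particle genealogies. For a different planner, Kong and Indelman [7] remark that reusing the state that generated an observation can bias a weighted belief.

Completing the outline of [11] from this literature would thus require the conditional Monte Carlo theorem and an extension of [5] to drifting rewards. Displays (4) and (6) below take their place.

## 3 BACKGROUND

### 3.1 ρ-POMDPs

The sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations are finite. A simulator $\mathcal G(s,a)$ returns $(s',z)$ with probability $P_{a,z}(s,s')$. The initial belief is $b_0$, the discount factor is $\gamma\in[0,1)$, and $|\rho(b,a)|\le\rho_{\max}$. We write $Q^*$ for the optimal action-value function.

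For an action-observation history $h$, let $b(h)$ be the law of the current state given $h$, as a row vector. Let $p(z\mid h,a)$ be the probability of the next observation, so that
$$b(h)P_{a,z}=p(z\mid h,a)\,b(haz).$$
We consider only histories whose observations have positive probability.

Given $\epsilon>0$, fix a depth $D\ge1$ with $\gamma^D\rho_{\max}/(1-\gamma)\le\epsilon$. Set $v(h)=0$ at depth $D$, and at smaller depths set
$$q(h,a)=\rho(b(h),a)+\gamma\sum_z p(z\mid h,a)\,v(haz),\qquad v(h)=\max_a q(h,a).\tag{1}$$
These are the optimal values of the problem truncated at depth $D$. Truncation changes the value of any policy by at most $\epsilon$. Hence, at the root $\emptyset$,
$$|q(\emptyset,a)-Q^*(b_0,a)|\le\epsilon.\tag{2}$$

### 3.2 ρ-POMCP(β)

A *bag* is a nonzero vector $\beta$ of nonnegative weights on $\mathcal S$. We write $\bar\beta=\beta/\|\beta\|_1$, and $e_s$ for a unit weight at $s$. Fix an integer $n\ge0$, called $|\beta|$ in [11].

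The algorithm repeatedly descends from the root, carrying a *trajectory state* and a bag. A descent starts with $n+1$ independent draws from $b_0$. They form the bag, with unit weights, and the first is the trajectory state.

From state $s_0$ and bag $\beta$, a transition under action $a$ draws $(s_0',z)\sim\mathcal G(s_0,a)$. The new trajectory state is $s_0'$. The new bag is $\beta'=\sum_{i=0}^n w_ie_{s_i'}$, built in one of two ways.

**Rejection sampling.** Repeatedly draw a state from $\bar\beta$ and apply $\mathcal G(\cdot,a)$. The first $n$ successors that come with observation $z$ are $s_1',\dots,s_n'$. All weights are 1.

**Importance sampling.** For $i=1,\dots,n$, independently draw $s_i\sim\bar\beta$ and a successor $s_i'$ from $\mathcal G(s_i,a)$. Set $w_i=P(z\mid s_i,a,s_i')$ for $i=0,\dots,n$.

**Tree search.** A node of depth $D$ returns 0. Any other node returns a finite rollout value when it is first reached. At each later arrival, called a *visit*, node $h$ does the following.

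1. It adds $\bar\beta$ to its cumulative bag $B(h)$.
2. It selects an action $a$ maximizing
$$V(ha)+c\sqrt{\log N(h)/N(ha)}.\tag{3}$$
The second term, the *bonus*, is infinite if $N(ha)=0$. Ties are broken without looking at the particles.
3. It makes a transition, receives a return $R'$ from the child $haz$, and returns $R=\rho(\bar B(h),a)+\gamma R'$.
4. It increments the counts $N(h)$ and $N(ha)$, and includes $R$ in the running mean $V(ha)$.

Any finite initial counts and values are allowed.

**Relation to the original description.** As in the proof in [11], the root belief $b_0$ is exact, the depth is chosen to give (2), and every visit brings $n+1$ particles. The pseudocode there differs in two details. It stops when $\gamma^{\text{depth}}<\epsilon$, which only rescales $\epsilon$. It also leaves the trajectory state out of the root bag, a case covered in Section 5.

Our one change is to store $\bar\beta$ rather than $\beta$. This has no effect on rejection sampling or on the unweighted algorithm ρ-POMCP(0), since their bags have constant mass.

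## 4 ASYMPTOTIC CONVERGENCE

**Theorem 1.** *Suppose that $\rho$ is continuous in the belief and $|\rho|\le\rho_{\max}$. Fix any $\epsilon>0$, $n\ge0$ and $c>0$, and either sampling method. Almost surely, for every action $a$, the root value $V(a)$ converges to $q(\emptyset,a)$, which is within $\epsilon$ of $Q^*(b_0,a)$.*

**Proof.**

**Step 1: a normalized bag is unbiased.** Run one descent along a fixed sequence of actions. We claim that, *given the history $h$ and the bag $\beta$, the trajectory state has law $\bar\beta$.*

At the root this holds by symmetry of the $n+1$ draws. Suppose that it holds at $h$, and condition on $h$ and $\beta$.

With rejection sampling, given also $z$, the states $s_0',\dots,s_n'$ are i.i.d. Symmetry again gives the claim at $haz$.

With importance sampling, the pairs $(s_i,s_i')$, $0\le i\le n$, are i.i.d. Fix $z$, and put $w_i=P(z\mid s_i,a,s_i')$ and $Y=\sum_i w_ie_{s_i'}$. Then $Y$ is symmetric in the pairs, and it is the new bag whenever $z$ is observed. So, for every state $x$ and bag $y$,
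$$
\begin{aligned}
\Pr(z\text{ observed},\ \beta'=y,\ s_0'=x)
&=\mathbb E\big[w_0\mathbf 1_{s_0'=x}\mathbf 1_{Y=y}\big]\\
&=\frac1{n+1}\,\mathbb E\Big[\sum_{i=0}^n w_i\mathbf 1_{s_i'=x}\mathbf 1_{Y=y}\Big]
=\frac{\Pr(Y=y)}{n+1}\,y(x).
\end{aligned}\tag{4}
$$
As a function of $x$ this is proportional to $y(x)$, which proves the claim at $haz$.

Averaging the claim over the bag gives $\mathbb E[\bar\beta\mid h]=b(h)$.

**Step 2: the strong law.** The statistics that a descent reads in (3) were all set before it began. Given the earlier descents and the tie-breaking, it therefore follows a fixed policy. Whether it visits $h$, and what it selects there, depend only on its observations up to $h$.

Hence, whatever happened in earlier descents, a bag brought to $h$ has the conditional law of Step 1, and an observation following $ha$ has law $p(\cdot\mid h,a)$. The successive bags at $h$ are thus i.i.d., and so are the successive observations after $ha$. (If such a sequence stops, extend it by independent copies.)

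The tree is finite, so the strong law gives, almost surely and for all $h$ and $a$:

- if $h$ is visited infinitely often, then $\bar B(h)\to b(h)$;
- if $a$ is selected infinitely often at $h$, then the frequency $f(z\mid h,a)$ of each observation tends to $p(z\mid h,a)$.

Fix a run with these properties. The rest of the proof is deterministic.

**Step 3: the values.** Let $M(h)$ be the mean of the values returned so far by $h$. We show by backward induction on depth that $M(h)\to v(h)$ whenever $h$ is reached infinitely often. At depth $D$ both sides are 0.

Let $h$ have smaller depth. If $a$ is selected infinitely often at $h$, then by Step 2 each child $haz$ is reached infinitely often. Continuity of $\rho$, Step 2 and the induction hypothesis give
$$V(ha)=\operatorname{mean}\rho(\bar B(h),a)+\gamma\sum_z f(z\mid h,a)\,M(haz)+o(1)\ \longrightarrow\ q(h,a).\tag{5}$$
Here the mean is over past selections of $a$, and $o(1)$ accounts for initialization.

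Call $a$ *frequent* if $N(ha)/N(h)$ does not tend to 0. At least one action is frequent. A frequent action $a$ has an infinite sequence of selections along which its bonus tends to 0. Indeed, a bonus of at least $\eta>0$ at all late selections would force $N(ha)\le(c/\eta)^2\log N(h)+O(1)$. Along that sequence, (3) and (5) give, for every action $a'$,
$$q(h,a)+o(1)\ \ge\ V(ha')+c\sqrt{\log N(h)/N(ha')}.\tag{6}$$

If $a'$ were selected only finitely often, the right side would tend to infinity. So (5) applies to every $a'$. Dropping the bonus in (6) and taking limits now gives $q(h,a)\ge q(h,a')$. Every frequent action therefore satisfies $q(h,a)=v(h)$, and
$$M(h)=\sum_a\frac{N(ha)}{N(h)}\,V(ha)+o(1)\ \longrightarrow\ v(h).$$

This completes the induction. The root is reached infinitely often, so (5) holds there for every action, and (2) finishes the proof. ∎

## 5 THE VARIANT WITH RAW WEIGHTS

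We now consider the algorithm as printed in [11]. It uses importance sampling with $n\ge1$ and adds $\beta$ itself to $B(h)$. In this section the root bag may include or omit the trajectory state.

**Proposition 2.** *Under the hypotheses of Theorem 1, this variant has the following properties.*

*(a) Its root values converge almost surely to constants $q_n(\emptyset,a)$, and $q_n(\emptyset,a)\to q(\emptyset,a)$ as $n\to\infty$. In particular, if $\gamma^D\rho_{\max}/(1-\gamma)<\epsilon$, the limits are $\epsilon$-optimal for all large $n$.*

*(b) There is a two-state problem on which, for every $n$, the limit fails to be $\epsilon$-optimal for all small $\epsilon$.*

**Proof.** (a) Raw bags are bounded and have positive mass. Step 2 therefore gives $\bar B(h)\to b_n(h)$, where $b_n(h)$ is the normalization of $\mathbb E[\beta\mid h]$. Step 3 then gives convergence to the solution $q_n$ of (1) with rewards $\rho(b_n(h),a)$ and the same $p$.

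It remains to show that $b_n(h)\to b(h)$. Since $\|\beta/n\|_1\le2$, it suffices to show that, given $h$, the vector $\beta/n$ tends in probability to a fixed positive multiple of $b(h)$.

At the root this is the law of large numbers. Suppose that it holds at $h$. Given $h$ and $\beta$, the terms $i=1,\dots,n$ of $Y$ are i.i.d. in $[0,1]^{\mathcal S}$ with mean $\bar\beta P_{a,z}$. The term $i=0$ has mass at most 1. By Chebyshev's inequality,
$$Y/n\to b(h)P_{a,z}=p(z\mid h,a)\,b(haz)$$
in probability. This survives conditioning on observing $z$, an event whose probability is positive and does not depend on $n$.

(b) Take one action, $\mathcal S=\mathcal Z=\{0,1\}$, $\gamma=1/2$ and $\rho(b)=\max_s b(s)$, with $\rho_{\max}=1$. Successive states are independent and uniform. Each observation equals the new state with probability $3/4$. The true reward is $1/2$ at the root and $3/4$ afterwards, so $Q^*=5/4$.

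Consider a node whose last observation is $z$. The trajectory state contributes expected weights $9/16$ to state $z$ and $1/16$ to the other state. Each other particle contributes $3/8$ and $1/8$. Thus
$$b_n(h)(z)=\frac{9+6n}{10+8n}=\frac34+\eta_n,\qquad \eta_n=\frac3{16n+20}.$$
The choice of $D$ gives $2^{1-D}\le\epsilon$, so
$$q_n-Q^*=\Big(\frac34+\eta_n\Big)\big(1-2^{1-D}\big)-\frac34\ \ge\ \eta_n-\epsilon.$$
This exceeds $\epsilon$ whenever $\epsilon<\eta_n/2$. ∎

**The root bag.** The root convention of Section 3.2 also matters for unbiasedness. In the example above, let the state stay fixed instead, and use rejection sampling with $n=1$. If the root bag omits the trajectory state, the second particle at depth 1 is uniform and independent of $z$. The mean normalized bag then gives state $z$ mass $5/8$ rather than $3/4$.

## 6 DISCUSSION

The proof of Theorem 1 needs no concentration inequality, regret bound or large-sample theory of particle filters. It also needs no uniqueness of optimal actions. Because it identifies the exact limit, $\epsilon$ enters only once, in (2).

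Continuity is used only at the finitely many beliefs $b(h)$ of depth less than $D$. The theorem therefore also covers the threshold reward $\mathbf 1_{\|b\|_\infty>\alpha}$ considered in [11], provided that none of these beliefs lies exactly on the threshold.

Like the original statement, Theorem 1 gives no rate. Even with full observability, tree search with this bonus can take an extremely long time to find the best branch [4].
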